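# A SHORT PROOF OF MEAN-SQUARE CONSISTENCY FOR A RECURSIVE FOURIER COEFFICIENT ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic approximation estimator of the first $N$ Fourier coefficients of a regression function $f\in L^2[a,b]$. The orthonormal functions are bounded, the design is random and uniform, and the errors are i.i.d., centred, of finite positive variance and independent of the design. Popiński proved that this estimator is unbiased and, for fixed $N$, mean-square consistent, with an explicit error bound. We obtain his theorem, with a smaller constant, by writing the estimation error as a mean of orthogonal vectors. The proof consists of one variance computation and one telescoping sum. For the trigonometric system with odd $N=N(n)\to\infty$, it also shows that the integrated mean-square error of the associated estimator of $f$ tends to zero if $\limsup N(n)/(\ln n)^2<4/\pi^2$, and is unbounded if this upper limit exceeds $4/\pi^2$.

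*2020 Mathematics Subject Classification:* 62G08, 62L20.

*Key words and phrases:* Fourier coefficients, stochastic approximation, martingale differences, mean-square error.

## 1. Introduction

Suppose that we observe $y_i=f(x_i)+\eta_i$, $i=1,2,\ldots$, with an unknown real function $f\in L^2[a,b]$. The points $x_i$ are independent and have the uniform law $\mu$ on $[a,b]$. The errors $\eta_i$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of the sequence $(x_i)$.

Take a complete orthonormal system $(e_k)$ in $L^2(\mu)$ consisting of bounded real functions, and put $c_k=\int fe_k\,d\mu$. For a given $N\ge1$ write

$$e(x)=(e_1(x),\ldots,e_N(x))^T,\qquad c=(c_1,\ldots,c_N)^T,\qquad p_N=\sum_{k>N}c_k^2,$$

$$M_N=\sup_x\|e(x)\|^2,\qquad K=M_N-1,\qquad B=M_Np_N+N\sigma^2 .$$

Here $\|\cdot\|$ is the Euclidean norm. Since $\int\|e\|^2d\mu=N$, we have $K\ge0$.

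Popiński [6] studied two estimators of $c$: the empirical mean $\tilde c_n=n^{-1}\sum_{i=1}^n y_ie(x_i)$, and the estimator given by

$$\hat c_0=0,\qquad \hat c_n=\hat c_{n-1}+\frac1n\bigl(y_n-\langle\hat c_{n-1},e(x_n)\rangle\bigr)e(x_n).\tag{1.1}$$

His main result [6, Section 2, in particular (2.2)] is that $\hat c_n$ is unbiased for all $n\ge1$ and that, with $d=N^2M_N$,

$$E\|\hat c_n-c\|^2\le\frac Bn+\frac{d\exp(\pi^2(d-1)/6)}{n^2}\bigl(\|c\|^2+B(1+\ln n)\bigr).\tag{1.2}$$

From this he derives consistency, a comparison of the two estimators, and convergence of the corresponding estimators of $f$. We prove (1.2) and all these consequences.

The proof in [6] has three parts. An induction gives unbiasedness. A computation with traces of random matrices gives a one-step inequality for the mean-square error. That inequality is then expanded into a sum of products, and the leading term $B/n$ is extracted by linearizing each product and rearranging a double sum.

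I know of no later proof of (1.2). The usual tool for such one-step inequalities is Chung's lemma [2]. Its short non-asymptotic version [3, Lemma 2.4] requires contraction at every step, which (1.1) need not have for small $n$. The elementary mean-square bound in [1, Theorem 1], which also uses orthogonality of the noise, requires gains $\beta/(n+h)$ with $\beta\ge2$ and $h$ large. Neither statement covers (1.2).

Our starting point is that both estimators are arithmetic means. For $u\in\mathbb R^N$ put

$$Z_i(u)=u+\bigl(y_i-\langle u,e(x_i)\rangle\bigr)e(x_i).$$

Then (1.1) reads $n\hat c_n=(n-1)\hat c_{n-1}+Z_n(\hat c_{n-1})$, so that

$$\tilde c_n=\frac1n\sum_{i=1}^nZ_i(0),\qquad \hat c_n=\frac1n\sum_{i=1}^nZ_i(\hat c_{i-1}).\tag{1.3}$$

This representation yields unbiasedness and the term $B/n$ together, before any recursion is solved. A crude bound then suffices for the remainder, so neither the matrix computation nor a lemma of Chung's type is needed.

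The devices used are classical. Rewriting a Robbins–Monro recursion as an average, and studying its accumulated squared error, are ideas found in Lai and Robbins [4]. Means like the second one in (1.3) are treated by martingale methods in adaptive Monte Carlo integration; see Lapeyre and Lelong [5] and the work cited there. In that language $u$ is the parameter of a control variate. Our telescoping step is the discrete Gronwall argument. The contribution of this note is to apply these devices to (1.1).

## 2. Unbiasedness and mean-square errors of the estimators

We first compute the mean and variance of one summand in (1.3).

**Lemma 2.1.** *For every fixed $u\in\mathbb R^N$,*

$$EZ_i(u)=c,\qquad E\|Z_i(u)-c\|^2\le B+K\|u-c\|^2 .$$

*Equality holds if $\|e(x)\|$ is constant.*

**Proof.** The function $g=f-\langle u,e\rangle$ satisfies $\int ge\,d\mu=c-u$ and, by Parseval's identity, $\int g^2d\mu=\|u-c\|^2+p_N$. Hence the vector $Z_i(u)-u=(g(x_i)+\eta_i)e(x_i)$ has mean $c-u$ and second moment

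$$\int g^2\|e\|^2d\mu+N\sigma^2\le M_N\int g^2d\mu+N\sigma^2=B+M_N\|u-c\|^2,$$

with equality if $\|e\|$ is constant. Now subtract $\|u-c\|^2$, the squared norm of the mean. ∎

Let $P_n=\prod_{k=1}^{n-1}(1+K/k^2)$ and $H_n=\sum_{k=1}^n1/k$, with $P_1=1$ and $H_0=0$.

**Theorem 2.2.** *In the model of Section 1, for all $n,N\ge1$ we have $E\hat c_n=c$ and*

$$E\|\hat c_n-c\|^2\le\frac Bn+\frac{KP_n}{n^2}\bigl(\|c\|^2+BH_{n-1}\bigr).\tag{2.1}$$

**Proof.** Put $v_n=E\|\hat c_n-c\|^2$ and $s_n=v_0+\cdots+v_{n-1}$. The vector $\hat c_{i-1}$ is determined by the first $i-1$ observations, and $(x_i,\eta_i)$ is independent of them. Conditionally on these observations, Lemma 2.1 therefore applies with $u=\hat c_{i-1}$. It shows, successively for $i=1,2,\ldots$, that the vectors $Z_i(\hat c_{i-1})-c$ are square integrable martingale differences. In particular they are centred and pairwise orthogonal. By (1.3), $E\hat c_n=c$ and

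$$v_n=\frac1{n^2}\sum_{i=1}^nE\|Z_i(\hat c_{i-1})-c\|^2\le\frac Bn+\frac K{n^2}\,s_n.\tag{2.2}$$

Adding $s_n$ to both sides and dividing by $P_{n+1}=(1+K/n^2)P_n\ge1$ gives

$$\frac{s_{n+1}}{P_{n+1}}\le\frac{s_n}{P_n}+\frac Bn .$$

Since $s_1/P_1=\|c\|^2$, summation yields $s_n\le P_n(\|c\|^2+BH_{n-1})$. Insert this in (2.2). ∎

We have $P_n\le\exp(\pi^2K/6)$, $K\le d-1$ and $H_{n-1}\le1+\ln n$. Thus (2.1) implies (1.2), and $\hat c_n$ is mean-square consistent for fixed $N$. This completes the proof of Popiński's theorem.

We turn to the comparison with $\tilde c_n$. The vectors $Z_i(0)$ are independent, so Lemma 2.1 gives

$$E\tilde c_n=c,\qquad E\|\tilde c_n-c\|^2\le\frac{B+K\|c\|^2}{n}.\tag{2.3}$$

Suppose that $\|e(x)\|$ is constant, so that $M_N=N$. This is the case for odd $N$ and the trigonometric system on $[0,2\pi]$,

$$e_1(x)=1,\qquad e_{2m}(x)=\sqrt2\sin mx,\qquad e_{2m+1}(x)=\sqrt2\cos mx\qquad(m\ge1).$$

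Then (2.2) and (2.3) are equalities, and subtraction gives

$$E\|\tilde c_n-c\|^2-E\|\hat c_n-c\|^2=\frac{N-1}{n}\Bigl(\|c\|^2-\frac{s_n}{n}\Bigr).\tag{2.4}$$

For fixed $N$ we have shown that $s_n=O(\ln n)$. Hence, if $N>1$ and $c\ne0$, the estimator $\hat c_n$ has strictly smaller mean-square error than $\tilde c_n$ for all large $n$. This is the comparison made in [6].

## 3. Conclusions

Consider the trigonometric system, and let $N=N(n)$ be odd with $N(n)\to\infty$. For each sample size $n$, the recursion (1.1) is run from the start in dimension $N(n)$. The function $f$ is estimated by $\tilde f_n=\langle\tilde c_n,e\rangle$ or by $\hat f_n=\langle\hat c_n,e\rangle$.

Put $r_N=f-\langle c,e\rangle$. Parseval's identity gives the first of the following relations, and unbiasedness with the Cauchy–Schwarz inequality gives the second:

$$E\int(f-\hat f_n)^2d\mu=v_n+p_N,\qquad E\bigl(f(x)-\hat f_n(x)\bigr)^2\le Nv_n+r_N^2(x).\tag{3.1}$$

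Here $p_N\to0$, and $r_N(x)\to0$ at every point where the Fourier series of $f$ converges to $f(x)$.

The same relations hold for $\tilde f_n$ with $E\|\tilde c_n-c\|^2$ in place of $v_n$. By (2.3) this quantity is at most $AN/n$, where $A=\int f^2d\mu+\sigma^2$. So, as in [6], the integrated mean-square error of $\tilde f_n$ tends to zero if $N/n\to0$, and its mean-square error at the points just described tends to zero if $N^2/n\to0$.

For $\hat f_n$, the sufficient condition in [6] is $\limsup N(n)/(\ln n)^{1/3}<(12/\pi^2)^{1/3}$. It falls under the case $L=0$ of the next result.

**Corollary 3.1.** *For the trigonometric system and odd $N(n)\to\infty$, let $L=\limsup_{n\to\infty}N(n)/(\ln n)^2$.*

(a) *If $L<4/\pi^2$, then $E\int(f-\hat f_n)^2d\mu\to0$. Moreover, $E(f(x)-\hat f_n(x))^2\to0$ wherever the Fourier series of $f$ converges to $f(x)$.*

(b) *If $L>4/\pi^2$, then the sequence $E\int(f-\hat f_n)^2d\mu$ is unbounded.*

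**Proof.** Here $K=N-1$, $\|c\|^2\le A$ and $N\sigma^2\le B\le NA$. We use Euler's product

$$\prod_{k=1}^\infty\Bigl(1+\frac{t^2}{k^2}\Bigr)=\frac{\sinh\pi t}{\pi t}\le\exp(\pi t),\qquad t>0 .$$

(a) There is an $\varepsilon>0$ such that $P_n\le\exp(\pi\sqrt N)\le n^{2-\varepsilon}$ for large $n$. Since $N=O((\ln n)^2)$, inequality (2.1) gives

$$Nv_n\le\frac{AN^2}{n}+\frac{AN^3(2+\ln n)}{n^{\varepsilon}}\to0 .$$

Both assertions now follow from (3.1).

(b) For any fixed odd $N\ge3$, equality in (2.2) gives $s_{j+1}=(1+K/j^2)s_j+B/j$ for $j\ge1$. Thus $s_2\ge B\ge\sigma^2P_2$, and $s_j/P_j$ is nondecreasing in $j$. Consequently,

$$v_n\ge s_n/n^2\ge\sigma^2P_n/n^2\qquad(n\ge2).$$

Choose $\gamma>2/\pi$ with $\gamma^2<L$, and put $t=\gamma\ln n$. For infinitely many $n$ we have $K=N(n)-1\ge t^2$. Since $\sum_{k\ge n}k^{-2}\le1/(n-1)$, along these $n$ we obtain

$$P_n\ge\prod_{k=1}^{n-1}\Bigl(1+\frac{t^2}{k^2}\Bigr)\ge\frac{\sinh\pi t}{\pi t}\exp\Bigl(-\frac{t^2}{n-1}\Bigr)\sim\frac{n^{\pi\gamma}}{2\pi\gamma\ln n}.$$

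As $\pi\gamma>2$, it follows that $v_n\to\infty$ along these $n$, and (3.1) completes the proof. ∎

Finally, the proofs of Lemma 2.1, Theorem 2.2 and (2.3) use no property of the interval. They hold for any design law $\mu$ on a measurable space, any $f\in L^2(\mu)$ and any bounded $e_1,\ldots,e_N$ orthonormal in $L^2(\mu)$, with $p_N=\int r_N^2\,d\mu$. Identity (2.4) holds whenever $\|e(x)\|$ is constant. By the addition theorem, this includes the real spherical harmonics of all degrees up to a given one, under the uniform law on the sphere. This proves the extension indicated at the end of [6].
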